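# CONVERGENCE OF MATRIX METHODS FOR INVERSE STURM–LIOUVILLE PROBLEMS WITH LARGE POTENTIALS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the following problem:

Given the first $m$ eigenvalues $\lambda_1(p)<\dots<\lambda_m(p)$ of

$$-u''+p(x)u=\lambda u,\qquad u(0)=u(\pi)=0,\tag{1.1}$$

where $p$ is real, square integrable and symmetric ($p(\pi-x)=p(x)$), compute an approximation to $p$.

By reflection, this includes the recovery of an arbitrary $p\in L^2(0,\pi/2)$ from its Dirichlet and Dirichlet–Neumann spectra. Borg (1946) showed that the complete spectrum determines $p$.

Nocedal and Overton (1983) motivate their study of Newton's method by discretizing (1.1). One obtains an $n\times n$ matrix $A(c)=A_0+\operatorname{diag}(c)$, where $A_0$ is the second difference matrix for the mesh width $h=\pi/(n+1)$, and one fits $c$ to the given eigenvalues. Take $n=2m$, so that a symmetric $c$ has $m$ free entries. Denote the ordered eigenvalues of $A(c)$ by $\mu_k(c)$ and those of $A_0$ by $\Lambda_k$.

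The equations $\mu_k(c)=\lambda_k(p)$ cannot be used as they stand. Indeed $\lambda_m\sim m^2$ while $\Lambda_m\sim 8m^2/\pi^2$, so any solution has entries of order at least $m^2$. The accepted remedy is the asymptotic correction of Paine, de Hoog and Anderssen (1981):

$$\mu_k(c)=\mu_k^*\triangleq\lambda_k(p)-k^2+\Lambda_k,\qquad k=1,\dots,m.\tag{1.2}$$

Methods of this kind were developed by Paine (1984), Pirovino (1993), Fabiano, Knobel and Lowe (1995) and Andrew (2005).

One wants to know whether (1.2) has a solution, whether that solution approximates $p$, and whether Newton's method finds it. The analyses known to us work near a constant potential or assume smoothness; see in particular Gao, Zhao, Zheng and Ling (2017) for Numerov's scheme. Hald (1978-a) proved convergence of a Rayleigh–Ritz method for small potentials. Borcea, Druskin and Knizhnerman (2005) proved convergence of a different discrete problem on special nonuniform grids, and Bondarenko (2021) treats an equation with frozen argument.

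We answer the three questions for every symmetric $p\in L^2$, on sufficiently fine meshes. The results cover the schemes defined in Section 2, which include second differences and Numerov's scheme. Let $\|p\|\le R$, where $R\ge1$ is arbitrary.

1. If $m\ge\exp(C_0R^{2/3})$, with $C_0$ depending only on the scheme, then (1.2) has exactly one symmetric solution of discrete $L^2$ norm at most $2R$. It converges to $p$ in $L^2$. On the mesh it differs from the $m$-th Fourier sum of $p$ by $o(h)$ in the discrete $L^2$ norm and by $o(h^{1/2})$ uniformly (Theorem 1). For second differences the exponent $2/3$ is sharp (Example 1).

2. Newton's method, with a suitable line search, converges to this solution from every symmetric starting point of norm at most $R$, once $m$ is large in terms of $R$. The convergence is quadratic after a number of steps that is bounded independently of $m$ (Theorem 2).

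3. For absolutely continuous $p$ we find the leading term of the difference from the Fourier sum (Theorem 3). It is a boundary layer. As a consequence, every finite difference scheme in our class has maximum error of exact order $h$ for $p=\cos2x$, whatever its order for the direct problem (Example 2).

We make no claim about solutions of (1.2) outside the stated ball.

## 2. Formulation of the Numerical Method

Let $X$ be the space of symmetric $L^2$ potentials, with $\langle u,v\rangle=\pi^{-1}\int_0^\pi uv$. Put

$$\hat p_l=\langle p,\cos2lx\rangle,\qquad P_mp=\hat p_0+2\sum_{l=1}^m\hat p_l\cos 2lx .$$

Let $x_j=jh$ and $\langle u,v\rangle_h=(n+1)^{-1}\sum_1^nu_jv_j$, and let $X_h$ consist of the vectors with $c_j=c_{n+1-j}$. The functions $s_k=\sqrt2\sin kx$, $k\le n$, are orthonormal for both inner products.

We define $A_0$ by

$$A_0s_k=\Lambda_ks_k,\qquad\Lambda_k=h^{-2}\omega(kh),\qquad\omega(\theta)=W(\theta^2),$$

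where $W$ is smooth on $[0,\pi^2]$, $W(0)=0$, $W'(0)=1$, and $W'>0$ on $[0,\pi^2)$. Second differences correspond to $\omega=2-2\cos\theta$, Numerov's scheme to $\omega=12(1-\cos\theta)/(5+\cos\theta)$, and sine collocation to $\omega=\theta^2$.

The letter $C_0$ denotes constants depending only on $\omega$, and $C$ denotes constants of the form $\exp(C_0R^{2/3})$. Both may change from line to line. Through Section 3 the constants in $O(\cdot)$ are at most $C$, and we assume $m\ge C$.

The divided difference $W[a,b]$ is smooth and positive on $[0,\pi^2]\times[0,4\pi^2/9]$, and $\Lambda_i-\Lambda_k=(i^2-k^2)W[i^2h^2,k^2h^2]$. Hence, for $i\le n$ and $k\le m+1$,

$$|\Lambda_i-\Lambda_k|\ge|i^2-k^2|/C_0,\qquad\Lambda_i\ge i^2/C_0,\qquad|\Lambda_i-i^2|\le C_0h^2i^4 .\tag{2.1}$$

Since $1/W[a,b]$ is Lipschitz, we also have, for $i\ne k$,

$$\frac1{i^2-k^2}-\frac1{\Lambda_i-\Lambda_k}=\frac{\Omega_k}{i^2-k^2}+O(h^2),\qquad\Omega_k=1-\frac1{W'(k^2h^2)}=O(k^2h^2).\tag{2.2}$$

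We now relate $X$ and $X_h$. Let $(rp)_j=P_mp(x_j)$. Let $Ec$ be the element of $P_mX$ that equals $c_j$ at $x_j$ and vanishes at $0$. The trapezoidal rule is exact for products of two elements of $P_mX$. Therefore $E$ is an isometry, $r$ is its adjoint, $rE=I$, and

$$\|p-Erp\|^2=\|p-P_mp\|^2+\frac{(P_mp(0))^2}{n+1}.\tag{2.3}$$

For $y\in\mathbb R^m$ put $(Sy)_j=-2\sum_{k=1}^my_k\cos2kx_j$. As $1+2\sum_{k=1}^m\cos2kx_j=0$ for $1\le j\le n$, we have $Sy=r\big(t-2\sum(y_k-t)\cos2kx\big)$ for every real $t$. Thus

$$\|Sy\|_h^2=\min_t\Big(t^2+2\sum_{k=1}^m(y_k-t)^2\Big)\le2\|y\|_2^2 .\tag{2.4}$$

This is the norm in which we measure residuals. It treats a common shift of all the eigenvalues as a single coordinate, so the mean of $p$ need not be known.

Let $f_k(c)=\mu_k(c)-\mu_k^*$, and define the merit function $N\ge0$ by

$$N(c)^2=\|Sf(c)\|_h^2+\sum_{k=1}^{m-1}\frac{(y_k-1)^2}{y_k},\qquad y_k=\frac{\mu_{k+1}(c)-\mu_k(c)}{\mu^*_{k+1}-\mu^*_k},$$

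with $N=\infty$ if some $y_k=0$. The second term keeps the eigenvalues apart. The following is Method I of Nocedal and Overton with a line search on $N$.

**Method I**

Choose $c^0\in X_h$. For $\nu=0,1,2,\dots$

1. Compute the first $m$ eigenvalues of $A(c^\nu)$ and eigenvectors $q_k$ with $\|q_k\|_2=1$.
2. Form the $m\times m$ Jacobian $J_{kj}=2(q_k)_j^2$.
3. Solve $Jd=-f(c^\nu)$ and extend $d$ symmetrically.
4. Set $c^{\nu+1}=c^\nu+td$, where $t$ is the first of $1,\frac12,\frac14,\dots$ for which $N(c^\nu+td)\le(1-t/4)N(c^\nu)$.

For the analysis we subtract the first order terms from the eigenvalues:

$$\rho_k(p)=\lambda_k(p)-k^2-\langle s_k^2,p\rangle,\qquad\rho_k^h(c)=\mu_k(c)-\Lambda_k-\langle s_k^2,c\rangle_h .$$

Note that $\langle s_k^2,p\rangle=\hat p_0-\hat p_k$, which equals $\langle s_k^2,rp\rangle_h$ for $k\le m$. Put $K(p)=-2\sum_1^\infty\rho_k(p)\cos2kx$ and

$$G(p)=\hat p_0-2\sum_{k=1}^\infty(\lambda_k(p)-k^2-\hat p_0)\cos2kx=p+K(p),$$

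$$G_h(c)=S\big(\mu_k(c)-\Lambda_k\big)_{k\le m}=c+S\rho^h(c).$$

The series converge in $X$ by Lemma 1 below. Then (1.2) reads $G_h(c)=rG(p)$, and

$$G_h(rp)-rG(p)=Se(p),\qquad e_k(p)=\mu_k(rp)-\Lambda_k-\lambda_k(p)+k^2 .\tag{2.5}$$

## 3. Existence and convergence of the discrete solution

Let $\psi_k$ and $\varphi_k$ be eigenfunctions of (1.1) and eigenvectors of $A(c)$, with $\|\psi_k\|=\|\varphi_k\|_h=1$. We identify $\varphi_k$ with its interpolant in the span of $s_1,\dots,s_n$.

**Lemma 1.** Let $\|c\|_h\le R$ and $k\le m+1$. With a suitable choice of sign,

$$\mu_1\ge-C_0R^{4/3},\qquad|\mu_k-\Lambda_k|\le C,\qquad\|\varphi_k-s_k\|_\infty\le C/k,\qquad\|\varphi_k'\|\le Ck .$$

If $\|p\|\le R$, the same holds for all $k$ with $\lambda_k,k^2,\psi_k$ in place of $\mu_k,\Lambda_k,\varphi_k$.

Proof: The two cases are proved in the same way. Let $u=\sum u_is_i$ have norm one, and put $\mathcal E=\sum\Lambda_iu_i^2$. Splitting the sum at $i=\mathcal E^{1/2}$ and using Cauchy–Schwarz gives $\|u\|_\infty\le\sqrt2\sum|u_i|\le C_0\mathcal E^{1/4}$. Hence

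$$|\langle u,cu\rangle_h|\le C_0R\,\mathcal E^{1/4}\le C_0Rk^{1/2}(1+\mathcal E/k^2).\tag{3.1}$$

Let $k\ge k_0=\lceil C_0R^2\rceil$. By the minimax principle $|\mu_k-\Lambda_k|\le C_0Rk^{1/2}$, and this is at most $\frac12|\Lambda_i-\Lambda_k|$ for all $i\ne k$. For $u=\varphi_k$ the equations $(\mu_k-\Lambda_i)u_i=\langle s_i,cu\rangle_h$ and (2.1) now give

$$\sum_{i\ne k}|u_i|\le C_0R\|u\|_\infty/k .$$

It follows that $\|u\|_\infty\le2$ and, taking $u_k>0$, that $\|u-s_k\|_\infty\le C_0R/k$. The equation with $i=k$ gives $|\mu_k-\Lambda_k|\le C_0R$.

For every $k$, (3.1) with $u=\varphi_k$ implies $\mu_k\ge\mathcal E/2-C_0R^{4/3}$. Since $\mu_k\le\mu_{k_0}$ for $k<k_0$, the remaining bounds follow. □

The gradient of $\rho_k$ is $\psi_k^2-s_k^2$, and that of $\rho^h_k$ is $\varphi_k^2-s_k^2$ when $\mu_k$ is simple. Thus $\rho_k(0)=0$ and

$$\|\nabla\rho_k\|_\infty\le C/k,\qquad\|\nabla\rho_k^h\|_\infty\le C/k .\tag{3.2}$$

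We next need Borg's theorem in a quantitative form. Formula (3.3) below goes back to Hochstadt (1973) and Hald (1978-b), and uniform stability was studied by Savchuk and Shkalikov (2010). We give a proof in order to follow the dependence on $R$.

**Lemma 2.** If $\|p\|,\|q\|\le R$, then $\lambda_{k+1}(p)-\lambda_k(p)\ge k/C$ for all $k$, and

$$\|p-q\|\le C\|G(p)-G(q)\| .$$

Proof: Since $G(p+t)=G(p)+t$ and $G$ preserves the mean, we may assume $\hat p_0=\hat q_0=0$. Let $u(x,\lambda)$ solve the differential equation with $u(0)=0$, $u'(0)=1$. Put $v(x,\lambda)=u(\pi-x,\lambda)$ and $\Delta(\lambda)=u(\pi,\lambda)$. A tilde refers to $q$.

We have $|u|,|u'|\le C$ for complex $\lambda$ within distance one of $[-C_0R^{4/3},\infty)$. For $|\lambda|\le C_0R^{4/3}$ this is Gronwall's inequality for $R^{2/3}|u|+|u'|$. For larger $\lambda=z^2$ it follows from

$$u(x)=z^{-1}\sin zx+z^{-1}\int_0^x\sin z(x-t)\,p(t)u(t)\,dt .$$

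By Cauchy's estimates, the first two $\lambda$-derivatives of $u$ and $u'$ are at most $C$ on that half-line.

For $|z-k|\le1$ and $k\ge k_0$, the integral equation gives $u=z^{-1}\sin zx+O(k^{-2})$ and $u'=\cos zx+O(k^{-1})$. Cauchy's estimates in $z$ then give, for $|\lambda-k^2|\le C_0R$,

$$\partial_\lambda u=\frac{x\cos kx}{2k^2}+O(k^{-3}),\qquad\partial_\lambda u'=-\frac{x\sin kx}{2k}+O(k^{-2}).$$

At $\lambda_k$, symmetry gives $v=(-1)^{k+1}u$ and $|u'(\pi)|=1$. Hence $|\Delta'(\lambda_k)|=\int_0^\pi u^2=\pi/\psi_k'(0)^2$. Also $|\psi_k'(0)|\le\int_0^\pi|\psi_k''|\le\pi(R+|\lambda_k|)$. Using this for $k\le C$, and the asymptotic formula otherwise, we obtain $|\Delta'(\lambda_k)|\ge1/(Ck^2)$. With $|\Delta''|\le C$ this proves the gap estimate for $k\le C$. Lemma 1 proves it for larger $k$.

Now consider $\Phi=(\tilde vu-\tilde uv)/\Delta$. Its residue at $\lambda_k$ is

$$w_k(x)=\big(\tilde v+(-1)^k\tilde u\big)(x,\lambda_k)\,u(x,\lambda_k)/\Delta'(\lambda_k).$$

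The first factor vanishes when $\lambda_k$ is replaced by $\tilde\lambda_k$. With $d_k=\lambda_k-\tilde\lambda_k$, the estimates above therefore give, uniformly in $x$,

$$w_k=d_k\,O(1/k),\qquad w_k'=d_k\big(\cos2kx+O(1/k)\big).$$

On the circles $|\lambda|=(j+\frac12)^2$ the standard bounds show that $\Phi\to0$. Thus $\Phi=\sum w_k/(\lambda-\lambda_k)$, where $\sum|w_k|<\infty$. For $x>0$ and $\zeta\to\infty$,

$$u(x,-\zeta^2)=\frac{e^{\zeta x}}{2\zeta}\Big(1+\frac1{2\zeta}\int_0^xp+o(1/\zeta)\Big).$$

Letting $\lambda\to-\infty$ in $\lambda\Phi$, we find for $0<x<\pi$ that

$$\frac12\int_0^x(q-p)=\sum_kw_k(x).\tag{3.3}$$

The differentiated series converges in $L^2$ and has norm at most $C\|d\|_2$. Finally $2\|d\|_2^2=\|G(p)-G(q)\|^2$. □

To compare the two problems we use the sine basis. Let $c=rp$, $a_{ij}=\langle s_i,ps_j\rangle$ and $b_{ij}=\langle s_i,cs_j\rangle_h$, with $b_{ij}=0$ if an index exceeds $n$. These entries vanish when $i-j$ is odd. Otherwise

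$$a_{ij}=\hat p_{(i-j)/2}-\hat p_{(i+j)/2},\qquad b_{ij}=\hat p_{(i-j)/2}-\hat p_{[(i+j)/2]}\quad(i,j\le n),\tag{3.4}$$

where $[l]=\min(l,n+1-l)$. In particular $a_{ij}=b_{ij}$ when $i+j\le n$. Every row of $a$ and $b$ has $\ell^2$ norm at most $\sqrt2\|p\|$.

**Lemma 3.** Let $\|p\|\le R$, $c=rp$ and $k\le m$. Then $\mu_{k+1}-\mu_k\ge k/C$, and the signs can be chosen so that $\langle\varphi_k,\psi_k\rangle\ge\frac12$. Moreover, if $\|q\|\le R$,

$$\|e(p)-e(q)\|_2\le Ch^{1/16}\|p-q\| .$$

Proof: Let $\kappa=C_0R^2$, $D=\operatorname{diag}((i^2+\kappa)^{-1/2})$ and $D_h=\operatorname{diag}((\Lambda_i+\kappa)^{-1/2})$, the latter extended by zeros. For large $C_0$, the matrices $DaD$ and $D_hbD_h$ have Hilbert–Schmidt norm at most $\frac12$. By (2.1), $D-D_h$ has Hilbert–Schmidt norm $O(h^{1/2})$, and so does the part of $D$ with $i>m$. Since $a_{ij}=b_{ij}$ for $i,j\le m$, the operators

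$$D(I+DaD)^{-1}D\qquad\text{and}\qquad D_h(I+D_hbD_h)^{-1}D_h$$

differ by $O(h^{1/2})$ in norm. Their $k$-th largest eigenvalues are $(\lambda_k+\kappa)^{-1}$ and $(\mu_k+\kappa)^{-1}$.

The gap estimate now follows from Lemma 2 for $k\le C$, and from Lemma 1 for larger $k$. Also, $(\lambda_k+\kappa)^{-1}$ lies at distance at least $1/(Ck^3)$ from the rest of the spectrum of the first operator. Together with Lemma 1 this gives

$$\|\varphi_k-\psi_k\|\le C\min(1/k,\;k^3h^{1/2})\le Ch^{1/8}.$$

A change of sign can be needed only for $k\le C$, where it does not affect Lemma 1.

The gradient of $e_k$ is $E(\varphi_k^2)-\psi_k^2$. As $\mu_k$ is simple, $\varphi_k$ is symmetric or antisymmetric. So $\varphi_k^2$ is a combination of the $\cos2lx$ with $l\le n$, and it vanishes at $0$. Interpolation replaces $\cos2lx$ by $\cos2[l]x$, whence

$$\|E(\varphi_k^2)-\varphi_k^2\|\le\sqrt2\,\|(I-P_m)\varphi_k^2\|\le\sqrt2\min\Big(\|\varphi_k^2-s_k^2\|,\frac{\|(\varphi_k^2)'\|}{2m}\Big)\le C\min(1/k,\,kh).$$

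Consequently $\sum_k\|\nabla e_k\|^2\le C\sum_k\min(k^{-2},k^6h)\le Ch^{1/8}$. □

Since $c=r(Ec)$, the gap estimate holds for every $c\in X_h$ with $\|c\|_h\le R$.

The classical estimate for smooth potentials and second differences is $e_k=O(kh^2)$. A cancellation between the modes $k+2l$ and $k-2l$ removes the factor $k$. For rough potentials the result is expressed through

$$\tau_k^2=\sum_{l\ge1}\frac{\min(l,m)^2\,\hat p_l^2}{1+(l-k)^2},\qquad\eta^2=\sum_{l\ge1}\min(l/m,1)^2\,\hat p_l^2 .$$

Note that $\eta\le\|p\|$, and that $\eta\to0$ as $m\to\infty$ for each $p\in X$.

**Lemma 4.** If $\|p\|\le R$, then $|e_k(p)|\le Ch^2(1+\tau_k)$ for $k\le m$, and $\|e(p)\|_2\le C(h^{3/2}+h\eta)$.

Proof: The second bound follows from the first, because $\sum_k\tau_k^2\le C_0m^2\eta^2$. We begin with the inequality

$$\sum_{0<|l|<k/4}\frac{(|\hat p_{k+l}|+|\hat p_{[k+l]}|)\,|z_l|}{|l|\,k}\le C_0\|z\|_2\,\frac{\tau_k}{k^2}.\tag{3.5}$$

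It follows from Cauchy–Schwarz, since $k+l$ and $[k+l]$ lie within $|l|$ of $k$, and each takes any given value at most twice.

Let $u_i$ and $v_i$ be the sine coefficients of $\psi_k$ and $\varphi_k$. Put

$$\alpha_i=(k^2-i^2)u_i=\langle s_i,(p-\lambda_k+k^2)\psi_k\rangle,\qquad\beta_i=(\Lambda_k-\Lambda_i)v_i=\langle s_i,(c-\mu_k+\Lambda_k)\varphi_k\rangle_h ,$$

the latter for $i\le n$. By Lemma 1, $\alpha$ and $\beta$ have $\ell^2$ norm $O(1)$, while $(\alpha_i-a_{ik})_{i\ne k}$ and $(\beta_i-b_{ik})_{i\ne k}$ have $\ell^2$ norm $O(1/k)$. In particular $\sum_{i\ne k}(|u_i|+|v_i|)=O(1/k)$.

Computing $\sum_{i\le n}(v_i\alpha_i-u_i\beta_i)$ in two ways gives

$$e_k\langle\varphi_k,\psi_k\rangle=\sum_{i\le n,\ i\ne k}\Big(\frac1{i^2-k^2}-\frac1{\Lambda_i-\Lambda_k}\Big)\alpha_i\beta_i+\sum_{i+j>n}(b_{ij}-a_{ij})v_iu_j .\tag{3.6}$$

For the first sum it is enough, by (2.2), to show that

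$$\sum_{i\le n,\ i\ne k}\frac{\alpha_i\beta_i}{i^2-k^2}=O\Big(\frac{1+\tau_k}{k^2}\Big).$$

We may drop the terms with $|i-k|\ge k/2$ and replace $\alpha_i\beta_i$ by $a_{ik}b_{ik}$, each at a cost $O(k^{-2})$. What remains is

$$\sum_{0<|l|<k/4}\frac{(\hat p_l-\hat p_{k+l})(\hat p_l-\hat p_{[k+l]})}{4l(k+l)}=-\sum_{0<l<k/4}\frac{\hat p_l^2}{2(k^2-l^2)}+O\Big(\frac{\tau_k}{k^2}\Big),$$

where we have paired $l$ with $-l$ and used (3.5). This has the required size.

Consider the second sum in (3.6), and suppose first that $k<m/2$. In each term one index exceeds $m$. The parts of $u$ and $v$ with index above $m$ have $\ell^2$ norm $O(h^2)$. Moreover $u,v$ are bounded in $\ell^1$ and the rows of $b-a$ are bounded in $\ell^2$. The sum is therefore $O(h^2)$.

Now let $k\ge m/2$. The terms with $i\ne k$ and $j\ne k$ contribute $O(k^{-2})$, by the $\ell^1$ bounds. The pair $(k,k)$ does not occur. If one index is $k$ and the other is $k+2l$, the terms with $|l|\ge k/4$ contribute $O(k^{-2})$. In the others $b_{ij}-a_{ij}=\hat p_{k+l}-\hat p_{[k+l]}$, so they contribute $O(\tau_k/k^2)$ by (3.5).

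As $\langle\varphi_k,\psi_k\rangle\ge\frac12$, the lemma follows. □

These lemmas yield the main result.

**Theorem 1.** There is a constant $C_0$, depending only on $\omega$, with the following property. Let $R\ge1$, $C=\exp(C_0R^{2/3})$ and $m\ge C$, and let $p\in X$ with $\|p\|\le R$. Then

(a) for all $c,c'\in X_h$ of norm at most $2R$,

$$\|c-c'\|_h\le C\|G_h(c)-G_h(c')\|_h ;\tag{3.7}$$

(b) problem (1.2) has exactly one solution $c^*\in X_h$ with $\|c^*\|_h\le2R$;

(c) this solution satisfies

$$\|c^*-rp\|_h\le C(h^{3/2}+h\eta),\qquad\max_j|c_j^*-P_mp(x_j)|\le C(h+h^{1/2}\eta);$$

(d) if $p_h(x)$ is the value of $c^*$ at the nearest of $x_1,\dots,x_n$, then $\|p_h-p\|\le C(h^{3/2}+\eta)$, which tends to zero as $m\to\infty$.

Proof: We apply the lemmas with $2R$ in place of $R$. Put $q=Ec$, $q'=Ec'$, $y=G(q)-G(q')$ and $z=K(q)-K(q')$. By (3.2), $\hat z_0=0$ and $|\hat z_k|\le C\|q-q'\|/k$. Since $Er$ fixes $q-q'$, (2.3) gives

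$$\|y-Ery\|=\|z-Erz\|\le Ch^{1/2}(\log m)\|q-q'\| .$$

By (2.5), $G_h(c)-G_h(c')=ry+S(e(q)-e(q'))$. Lemmas 2 and 3 therefore imply

$$\|G_h(c)-G_h(c')\|_h\ge\big(1/C-Ch^{1/2}\log m-Ch^{1/16}\big)\|c-c'\|_h .$$

This proves (a). It also shows that $\|DG_h^{-1}\|\le C$ inside the ball.

Now minimize $\|G_h(c)-rG(p)\|_h$ over $\|c\|_h\le2R$. At $c=rp$ the value is at most $Ch$, by Lemma 4. On the boundary it is at least $R/C-Ch$, by (a). For $m\ge C$ the minimum is thus attained at an interior point. Since $DG_h$ is nonsingular there, the minimum is zero. Uniqueness follows from (a).

By (a), (2.4) and (2.5), $\|c^*-rp\|_h\le C\|e(p)\|_2$. Lemma 4 and the inequality $\max_j|c_j|\le(n+1)^{1/2}\|c\|_h$ give (c). Finally,

$$\|p_h-p\|\le C_0\|c^*-rp\|_h+C_0h\|(P_mp)'\|+\|p-P_mp\| ,$$

and the last two terms are at most $C_0\eta$. □

By (c), the computed values converge uniformly on the mesh whenever the Fourier series of $p$ converges uniformly. If $p$ has bounded variation, then $\eta=O(h^{1/2})$, and the two bounds in (c) become $O(h^{3/2})$ and $O(h)$.

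## 4. Convergence of Method I from distant starting points

Local mesh independence of Newton's method is a familiar principle (Allgower, Böhmer, Potra and Rheinboldt (1986)). To start far from the solution, we must also keep the iterates in a ball where Theorem 1 applies.

We first note that $DG$ and $DG_h$ are Lipschitz on each ball, uniformly for large $m$. Indeed, by Lemmas 1 and 2, the derivative of $\psi_k$ in a direction $z$ has norm at most $C\|z\psi_k\|/k\le C\|z\|/k$. So $\nabla\rho_k$ has Lipschitz constant $C/k$, which is square summable. Lemma 3 gives the same conclusion for $\nabla\rho_k^h$.

We also use the following result from Pöschel and Trubowitz (1987): every strictly increasing real sequence $k^2+t+a_k$, with $t\in\mathbb R$ and $a\in\ell^2$, is the spectrum of (1.1) for some potential in $X$.

**Lemma 5.** Let $B,\delta>0$. The set of $q\in X$ with $\|G(q)\|\le B$ and $\lambda_{k+1}(q)-\lambda_k(q)\ge\delta$ for all $k$ is bounded.

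Proof: Suppose that $q_\nu$ belongs to the set and $\|q_\nu\|\to\infty$. We may assume that $G(q_\nu)$ converges weakly to some $y$. The numbers $k^2+\hat y_0-\hat y_k$ have gaps at least $\delta$, so $y=G(q)$ for some $q\in X$.

Put $z_\nu=q+G(q_\nu)-y$, which tends weakly to $q$. Each $\lambda_k$ is continuous along weakly convergent sequences, and $\rho_k=O(1/k)$ uniformly on balls. Hence

$$G(z_\nu)-G(q_\nu)=K(z_\nu)-K(q)\to0$$

in norm.

By (3.2), $DG$ is the identity plus a compact operator. By Lemma 2 it is therefore invertible, with inverse bounded on balls. Since $DG$ is Lipschitz on balls, the inverse function theorem gives $z_\nu'$ with $G(z_\nu')=G(q_\nu)$ and $\|z_\nu'-z_\nu\|\to0$. But $G$ is injective, so $q_\nu=z'_\nu$ is bounded, a contradiction. □

**Theorem 2.** For every $R\ge1$ there are $m_1$, $\nu_1$ and $L$, depending only on $R$ and $\omega$, such that the following holds. Let $m\ge m_1$, $p\in X$ and $c^0\in X_h$, with $\|p\|\le R$ and $\|c^0\|_h\le R$. Then Method I is well defined and converges to the solution $c^*$ of Theorem 1. For $\nu\ge\nu_1$ it takes full steps, and

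$$\|c^{\nu+1}-c^*\|_h\le L\|c^\nu-c^*\|_h^2,\qquad\|c^\nu-c^*\|_h\le2^{-2^{\nu-\nu_1}} .$$

Proof: All constants in this proof depend only on $R$ and $\omega$. Lemma 3, applied to $c^*$ and $c^0$, shows that both sets of gaps are at least $k/C$. Also $|f_k(c^0)|\le C$ by Lemma 1, and $\|Sf(c^0)\|_h\le C$ by (3.2). Thus $N(c^0)\le B$ for some $B$.

If $N(c)\le B$, then $y_k\ge1/(B^2+2)$. So there are $B_1$ and $\delta\in(0,1]$ such that

$$\|G_h(c)\|_h\le B_1,\qquad\mu_{k+1}(c)-\mu_k(c)\ge2\delta\quad(k<m).$$

Let $R_1\ge2R$ bound the set in Lemma 5 with parameters $B_1+1$ and $\delta$. For $\|c\|_h\le R_1$ and large $m$, the Newton direction exists and satisfies $\|d\|_h\le L_1N(c)$, by Theorem 1. Put $R_2=R_1+L_1B$. We claim that, for large $m$,

$$\|c\|_h\le R_2\ \text{ and }\ N(c)\le B\quad\text{imply}\quad\|c\|_h\le R_1 .\tag{4.1}$$

To see this, let $q=Ec$. Then $G(q)-EG_h(c)=(I-Er)K(q)-ESe(q)$, which tends to zero uniformly for $\|c\|_h\le R_2$. Hence $\|G(q)\|\le B_1+1$ for large $m$. This forces $\lambda_{k+1}(q)-\lambda_k(q)\ge1$ for $k\ge B_1+1$. For the remaining $k$ we have $\lambda_k(q)-\mu_k(c)\to0$ uniformly, so these gaps are at least $\delta$. Lemma 5 now gives (4.1).

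Accepted steps do not increase $N$. By (4.1) and induction, all iterates have norm at most $R_1$, and all trial points have norm at most $R_2$.

It remains to bound the step lengths. Regard $N$ as a function of $f$. Its square is convex and vanishes at $f=0$. By (2.4), $\sum(f_{k+1}-f_k)^2\le2\|Sf\|_h^2$. Hence, on the set where all $y_k\ge1/(2B^2+4)$, the function $N$ is Lipschitz for the norm $\|Sf\|_h$, uniformly in $m$.

Since $DG_h$ is Lipschitz,

$$f(c+td)=(1-t)f(c)+z,\qquad\|Sz\|_h\le L_2t^2N(c)^2 .$$

It follows that there are $L_3$ and $\varepsilon\in(0,1/(4L_3)]$ such that $tN(c)\le\varepsilon$ implies

$$N(c+td)\le\sqrt{1-t}\,N(c)+L_3t^2N(c)^2\le(1-t/4)N(c).$$

While $N>\varepsilon$, the accepted step has $t\ge\varepsilon/(2N)$, so $N$ decreases by at least $\varepsilon/8$. After at most $\lceil 8B/\varepsilon\rceil$ steps we have $N\le\varepsilon$. From then on $t=1$ and $N(c^{\nu+1})\le L_3N(c^\nu)^2$.

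Along the iterates $N(c)$ is comparable to $\|Sf(c)\|_h$, and hence to $\|c-c^*\|_h$ by (3.2) and (3.7). This proves the theorem. □

In particular $c^0=0$ is always an admissible starting point. Unlike the constants of Theorem 1, those of Theorem 2 are not explicit, because Lemma 5 uses compactness.

## 5. The exact order of accuracy

Define

$$\chi(\theta)=\frac{\omega''(\theta)}{2\omega'(\theta)^2}-\frac1{4\theta^2},\qquad\gamma_j=2\int_0^{\pi/2}\chi(\theta)\cos2j\theta\,d\theta .$$

The function $\chi$ is bounded on $(0,\pi/2]$ and depends only on the scheme.

**Theorem 3.** Let $p\in X$ be absolutely continuous, and put $\sigma=\|p-\hat p_0\|$. Then, as $m\to\infty$,

$$\sum_{j=1}^m\Big|\frac{c_j^*-P_mp(x_j)}h-\sigma^2\gamma_j\Big|^2\to0 .$$

In particular $h^{-3}\|c^*-rp\|_h^2\to(2/\pi)\,\sigma^4\sum_{j\ge1}\gamma_j^2$.

Proof: Constants may now depend on $p$, and we may assume $\hat p_0=0$. Since $l\hat p_l\to0$, the $\tau_k$ are bounded and tend to zero as $k\to\infty$, uniformly in $m$. By Lemma 4, $e_k/h^2$ is bounded. We first show that

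$$e_k/h^2\to\sigma^2\chi(\theta)\qquad\text{when }h\to0,\ kh\to\theta\in(0,\pi/2).\tag{5.1}$$

Let $c=rp$ and $\epsilon=\mu_k-\Lambda_k$. On the indices $i\ne k$, $i\le n$, put $g=(b_{ik})$ and $\Gamma=\operatorname{diag}(1/(\Lambda_i-\Lambda_k))$. Scale the eigenvector so that its $k$-th sine coefficient is one, and let $\xi$ be the remaining part. Then

$$\epsilon=-\hat p_k+g^T\xi,\qquad\xi=-\Gamma\big(g+(b-\epsilon)\xi\big).$$

Here $\|\xi\|_1=O(h)$, the map $\Gamma:\ell^2\to\ell^1$ has norm $O(h)$, and $b:\ell^1\to\ell^2$ is bounded. Hence $\epsilon\to0$, and iterating the second equation gives

$$\epsilon=-\hat p_k-g^T\Gamma g+(\Gamma g)^Tb\,\Gamma g+o(h^2).$$

Write $i=k+2l$. The vector $h^{-1}\Gamma g$ converges componentwise to $\big(\hat p_l/(2l\omega'(\theta))\big)_{l\ne0}$. Its tails are uniformly small in $\ell^1$ by Cauchy–Schwarz, so it converges in $\ell^1$. The entries of $b$ are bounded and tend to $\hat p_{l-l'}$. With $F(x)=\int_0^xp$ we obtain

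$$h^{-2}(\Gamma g)^Tb\,\Gamma g\to\frac1{\omega'(\theta)^2}\sum_{l,l'\ne0}\frac{\hat p_l\,\hat p_{l-l'}\,\hat p_{l'}}{4ll'}=\frac{\langle F^2,F'\rangle}{\omega'(\theta)^2}=0 .$$

In $g^T\Gamma g$, the terms with $|l|\ge k/4$ contribute $o(h^2)$: their denominators are at least of order $h^{-2}$, and they involve only Fourier coefficients of index at least $k/4$. In the other terms we may omit $\hat p_{[k+l]}$ at a cost $o(h^2)$, by (3.5). Therefore

$$-g^T\Gamma g=\sum_{0<l<k/4}\hat p_l^2\,\frac{\Lambda_{k+2l}-2\Lambda_k+\Lambda_{k-2l}}{(\Lambda_{k+2l}-\Lambda_k)(\Lambda_k-\Lambda_{k-2l})}+o(h^2).$$

The fraction, divided by $h^2$, is bounded uniformly in $l$ and tends to $\omega''(\theta)/\omega'(\theta)^2$. Since $\sum_{l>0}\hat p_l^2=\sigma^2/2$,

$$\mu_k-\Lambda_k=-\hat p_k+h^2\sigma^2\frac{\omega''(\theta)}{2\omega'(\theta)^2}+o(h^2).$$

The same calculation applies to $\lambda_k-k^2$, with $a$ in place of $b$ and $\theta^2$ in place of $\omega$. Subtraction gives (5.1).

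By bounded convergence, $-h^{-1}(Se)_j\to\sigma^2\gamma_j$ for each $j$. By (2.4) and Parseval's identity, with $\bar\chi$ the mean of $\chi$ on $(0,\pi/2)$,

$$\sum_{j=1}^mh^{-2}(Se)_j^2\to\pi\sigma^4\int_0^{\pi/2}(\chi-\bar\chi)^2\,d\theta=\sigma^4\sum_{j\ge1}\gamma_j^2 .$$

So the convergence holds in $\ell^2$. This in turn implies $\sum_{j\le m}|h^{-1}(Se)_j|=o(m^{1/2})$, that is, $h\sum_j|(Se)_j|=o(h^{3/2})$.

Finally put $c'=rp-Se$. By (2.5),

$$G_h(c')-G_h(c^*)=S\big(\rho^h(c')-\rho^h(rp)\big).$$

The uniform bound in (3.2) gives $|\rho_k^h(c')-\rho_k^h(rp)|\le(C/k)\,h\sum_j|(Se)_j|$. Hence $\|c'-c^*\|_h=o(h^{3/2})$ by (3.7), and the theorem follows. □

## 6. Examples

Both examples are treated analytically. The first concerns the mesh restriction in Theorem 1, and the second its rate of convergence.

**Example 1** (Two deep wells). Use second differences. For $m\ge2$ we have $3h/2<1$. Since $(\sin y)/y\le1-\frac{19}{120}y^2$ on $(0,1]$,

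$$\Lambda_2-\Lambda_1=4h^{-2}\sin\tfrac{3h}2\,\sin\tfrac h2\le3-h^2 .$$

Thus, if $\lambda_2-\lambda_1<h^2$, then $\mu_2^*<\mu_1^*$ and (1.2) has no real solution of any norm.

For large $t$, let $p=-(\pi^2+1)t^2$ on $[0,1/t]\cup[\pi-1/t,\pi]$, and let $p=0$ elsewhere. Then $R=\|p\|$ is a constant multiple of $t^{3/2}$. The trial functions $\sin\pi tx$ on the first well and its reflection show that $\lambda_2\le-t^2$.

Between the wells, $\psi_1$ is therefore a multiple of $\cosh\zeta(x-\pi/2)$ with $\zeta\ge t$. Comparing with its values for $\pi/4\le|x-\pi/2|\le\pi/3$, we get $\psi_1^2\le C_0e^{-\pi t/6}$ on the middle third of $[0,\pi]$. Let $g$ be a fixed smooth antisymmetric function equal to $\pm1$ outside the middle third. Then $g\psi_1$ is orthogonal to $\psi_1$, and

$$\lambda_2-\lambda_1\le\frac{\|g'\psi_1\|^2}{\|g\psi_1\|^2}\le C_0e^{-\pi t/6}.$$

For large $R$, problem (1.2) is thus unsolvable whenever $2\le m\le\exp(R^{2/3}/C_0)$. For second differences, the mesh restriction in Theorem 1 is therefore sharp apart from the value of $C_0$.

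**Example 2** (An order barrier). Suppose that $\omega$ extends to a real analytic periodic function on the line. This holds for every finite difference scheme in our class, meaning one whose symbol is a ratio of trigonometric polynomials.

If all the $\gamma_j$, $j\ge1$, vanished, $\chi$ would be a constant $\chi_0$, and

$$(1/\omega')'=-\frac1{2\theta^2}-2\chi_0 .$$

Then $\omega'$ would be a nonconstant rational function of $\theta$, which contradicts periodicity. Hence, for every nonconstant absolutely continuous $p\in X$, the orders $h^{3/2}$ and $h$ in Theorem 1(c) are exact.

In particular, for $p=\cos2x$ we have $P_mp=p$ and $\sigma^2=\frac12$, so

$$\lim_{m\to\infty}\,h^{-1}\max_j|c_j^*-\cos2x_j|=\tfrac12\max_{j\ge1}|\gamma_j|>0 .$$

Replacing second differences by Numerov's scheme, or by a finite difference scheme of higher order in our class, can change this constant but not the order of the error.
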